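# AN ADDITIVE APPROXIMATION TECHNIQUE FOR NETWORK DESIGN WITH PARALLEL EDGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study undirected network design problems in which any number of copies of an edge may be bought. For every weakly supermodular requirement function, we show that the integer optimum exceeds the value of the cut relaxation by at most the cost of $O(\log\min\{n,\,2+f_{\max}\})$ minimum spanning trees. Here $n$ is the number of vertices and $f_{\max}$ is the largest requirement. The proof gives a deterministic polynomial-time algorithm whenever the relaxation can be separated in polynomial time, as it can for proper functions.

For a proper function that is at least $k\ge2$ on every cut separating two terminals, we obtain a performance guarantee of $1+O(\log k/k)$, however much the requirements vary. Unless P = NP, the error term is optimal up to the factor $\log k$. If we assume only that all non-zero values of the proper function are at least $k$, the guarantee is $1+O(\sqrt{\log k/k})$. For large $k$, both improve on Jain's factor of 2.

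**Key words.** approximation algorithms, generalized Steiner network, integrality gap, iterative rounding, proper functions

**AMS subject classifications.** 68W25, 90C27

## 1. Introduction.

Let $G=(V,E)$ be a connected graph on $n$ vertices with costs $c:E\to\mathbb Q_+$. Let $f:2^V\to\mathbb Z$ satisfy $f(\emptyset)=f(V)=0$. Our subject is the integer program

$$(IP)\qquad\begin{array}{lll}\text{Min}&\sum_{e\in E}c_ex_e\\ \text{subject to:}&x(\delta(S))\ge f(S)&S\subseteq V\\ &x_e\in\mathbb N&e\in E,\end{array}$$

where $\delta(S)$ is the set of edges leaving $S$. Let $(LP)$ be its linear relaxation, and let $Z_{IP}$ and $Z_{LP}$ be the optimal values. Since edges may be replicated, passing to shortest-path distances changes neither value. We therefore assume that $G$ is complete and that $c$ obeys the triangle inequality. We write $\tau$ for the cost of a minimum spanning tree and ignore the trivial case $\tau=0$.

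The function $f$ is *weakly supermodular* if, for all $A,B\subseteq V$,
$$f(A)+f(B)\le\max\{f(A\cap B)+f(A\cup B),\ f(A-B)+f(B-A)\}.$$
It is *proper* if it is non-negative, $f(S)=f(V-S)$ for all $S$, and $f(A\cup B)\le\max\{f(A),f(B)\}$ for disjoint $A,B$. Proper functions are weakly supermodular [7]. The *terminals* of a proper function are the vertices $v$ with $f(\{v\})>0$.

Goemans and Williamson [8] gave a 2-approximation algorithm for 0-1 proper functions, which define the constrained forest problems. Building on [1, 6], they handled general proper functions by superimposing forests, at the price of a factor $O(\log f_{\max})$. Jain [11] reduced this factor to 2. The ratio $Z_{IP}/Z_{LP}$ already approaches 2 for spanning trees. This example does not tell us, however, whether the loss grows in proportion to the requirements or is paid essentially once. We show that it grows at most logarithmically.

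THEOREM 1.1. *Let $f$ be weakly supermodular and let $x$ be a rational feasible solution to $(LP)$. Then $(IP)$ has a solution of cost at most*
$$c(x)+O\big(\tau\log\min\{n,\ 2+c(x)/\tau\}\big).$$
*In particular, $Z_{IP}\le Z_{LP}+O(\tau\log\min\{n,\,2+f_{\max}\})$. Given a separation oracle for $(LP)$, the solution can be found in deterministic polynomial time.*

THEOREM 1.2. *Let $f$ be a proper function given by an evaluation oracle, and let $k\ge2$. In deterministic polynomial time one can find a solution to $(IP)$ of cost at most*

*(a) $(1+O(\log k/k))Z_{LP}$, if $f(S)\ge k$ whenever $S$ separates two terminals;*

*(b) $(1+O(\sqrt{\log k/k}))Z_{LP}$, if every non-zero value of $f$ is at least $k$.*

The closest earlier work concerns the uniform case, in which $f(S)=k$ for every cut. Pritchard [17] conjectured a guarantee of $1+O(1/k)$ for it, and Karlin, Klein, Oveis Gharan and Zhang [13] obtained $1+O(1/\sqrt k)$. Hershkowitz, Klein and Zenklusen [10] proved the conjecture and showed that a guarantee of $1+\gamma/k$ is NP-hard to achieve for some constant $\gamma>0$. Kumar and Swamy [15] improved the constant in the upper bound. These algorithms use the uniformity of the requirements.

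For non-uniform requirements, Karger's randomized rounding [12] approaches the optimum when all cuts require much more than $\log n$ edges. Frank [4] solved the case of pairwise requirements and unit costs exactly. For Steiner forest, the factor 2 was recently beaten [2, 9]. To our knowledge, the best published guarantee independent of $n$ in either part of Theorem 1.2 is Jain's.

Our algorithm has three ingredients. The first repeatedly slides the ends of fractional edges along a path and solves the linear program again. It combines Jain's uncrossing argument with grouping in the style of Karmarkar and Karp [14], and it costs logarithmically many copies of the path. Using it separately at every length scale would be too expensive. The second ingredient, which is the main new idea, obtains these copies in exchange for copies of the edge that joins the ends of the path. We then pay only for the amount by which the path fails to be straight. The third is a sequence of ever coarser trees over which these payments telescope. It is inspired by the potential arguments used for light spanners [3].

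Section 2 presents the algorithm and proves Theorem 1.1. Section 3 gives applications, including Theorem 1.2(a). Section 4 extends the technique to disconnected requirements and proves Theorem 1.2(b). Section 5 lists what remains open.

## 2. The Rounding Algorithm.

### 2.1. Description.

We work with non-negative vectors $y$ indexed by the edges of a multigraph on $V$. Such a vector is *feasible* if $y(\delta(S))\ge f(S)$ for all $S$. We identify a subgraph with its incidence vector. A walk crosses every cut that separates its ends, which gives the following.

OBSERVATION 2.1. *Moving the value of an edge onto a walk with the same ends preserves feasibility.*

**Two subroutines.** For an integer $M\ge2$, put
$$q=22\lceil\log_{8/7}M\rceil+12,\qquad K=5q.$$
Suppose that the edges of a set $\Phi$ have their ends on a path $P$. An edge of $\Phi$ *spans* the edges of $P$ between its ends. The *load* of an edge of $P$ is the total value of the edges of $\Phi$ that span it. The next two lemmas are proved in Section 2.2.

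LEMMA 2.2. *Let $y$ be feasible, and let $P$ be a union of $p$ vertex-disjoint paths with at most $M$ vertices each. Let $\Phi$ be a set of edges with ends on $P$, and let $a\in\mathbb Q^\Phi$. There is a vector $y'$, equal to $y$ outside $\Phi$ and with $\lfloor y_e\rfloor\le y'_e\le\lceil y_e\rceil$ on $\Phi$, such that*

*(i) $\sum_{e\in\Phi}a_ey'_e\le\sum_{e\in\Phi}a_ey_e$;*

*(ii) $y'+qP$ is feasible;*

*(iii) at most $12p$ values of $y'$ on $\Phi$ are fractional.*

*If $p=1$, we can also ensure that $y'$ is integral on $\Phi$ and that each load changes by at most $q$.*

LEMMA 2.3. *Let $y$ be feasible, let $P$ be a path from $s$ to $t$ with at most $M$ vertices, and let $\Phi$ be a set of edges with ends on $P$. Suppose that an edge $st$ outside $\Phi$ has value $\rho\in[K,K+1]$. Then we can delete this edge, make the values on $\Phi$ integral, and add the edges of $P$ with values in $[K,2K]$, so that the result is feasible. The cost increases by at most $2K(c(P)-c_{st})$.*

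**Coarsening a tree.** Fix $\epsilon$ such that $1/\epsilon\ge20$ is an integer. The following procedure receives a tree $T$ on a subset of $V$, a length $L$, and a set of *active* edges with values. Each active edge has both ends in $T$ and cost at most $2L$. The procedure returns a tree $T'$.

*Step 1: pruning.* Root $T$ anywhere, and call an edge of $T$ *long* if its cost exceeds $L$. The *skeleton* is the subtree formed by the root, the ends of the long edges, and the vertices that have a descendant at tree distance at least $L$. The other edges of $T$ are *twigs*. The *anchor* of a vertex is its nearest ancestor in the skeleton, possibly itself. Every vertex of $T$ is within distance $2L$ of its anchor.

*Step 2: segments.* Cut the skeleton at each vertex that has skeleton degree other than 2 or meets a long edge, and disregard the long edges. We call the resulting paths *threads*. A skeleton vertex on none of these paths is a thread by itself.

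Divide each thread into consecutive *segments* of cost between $15L$ and $16L$, followed by at most one shorter segment. Segments of cost at least $15L$ are *full*, and consecutive segments of a thread are *neighbors*. Assign each skeleton vertex to one segment containing it. Assign the twigs and non-skeleton vertices hanging from that vertex to the same segment.

*Step 3: marking.* An active edge is *far* if its ends are assigned to distinct segments that are not neighbors. A segment is

- *inner* if it is full and has two full neighbors;
- *heavy* if its twigs cost more than $L$ in total;
- *touched* if an end of a far edge is assigned to it.

*Mark* every segment that is not inner, is heavy, is touched, or has a touched neighbor.

*Step 4: links.* Number the segments along each thread. Among the touched inner segments, choose those in the most populous residue class modulo 3, and let $m$ be their number. Their $2m$ neighbors are distinct, and we call them *flanks*.

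For each chosen segment $\sigma$, take a far edge with one end assigned to $\sigma$ and the other to a segment $\sigma'$. Let $u$ be the anchor of the first end. Let $v$ be the end of $\sigma'$ closest, along $\sigma'$, to the anchor of the second. We call $uv$ a *link*.

Delete the edges and interior vertices of all flanks from the skeleton. Add a maximal set of links that creates no cycle. Then restore flanks, without creating cycles, until the graph is connected.

*Step 5: blocks.* An active edge is *marked* if one of its ends is assigned to a marked segment. The ends of any other active edge are assigned to equal or neighboring unmarked segments.

Choose a residue modulo $1/\epsilon$, and cut each maximal run of unmarked segments after every segment whose number has this residue. The parts are *blocks*. By averaging, we can choose the residue so that the unmarked active edges between different blocks carry at most an $\epsilon$ fraction of the total active cost $\sum c_ey_e$. These edges are *set aside*. Every other unmarked active edge belongs to one block.

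Finally, replace each block by a single edge joining its ends, its *shortcut*. The result is $T'$. The *walk* of a block runs from one end of the block to the other, traversing each of its skeleton edges once and each of its twigs twice.

**The main algorithm.** Let $\ell_j=\epsilon^j\tau$, and let $J\ge4$ be the least integer with $\ell_J\le\tau/n^2$. For $0\le j<J$, an edge in the support of the input $x$ has *class* $j$ if its cost lies in $(\ell_{j+1},\ell_j]$. No distance exceeds $\tau$, so all other edges of the support cost at most $\ell_J$. We use the subroutines with $M=21\epsilon^{-3}$, so that $K=O(\log(1/\epsilon))$.

The algorithm is shown in Figure 1. Its first pass builds trees from fine to coarse. Its second pass rounds the classes from long to short. During that pass it keeps a *reserve* on four of the trees, that is, a value in $[K,K+1]$ on a separate copy of each tree edge.

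---

**Input:** A feasible solution $x$ to $(LP)$ and a parameter $\epsilon$

**Output:** A feasible solution to $(IP)$

1. Let each of $T_{J-4},\dots,T_{J-1}$ be the same minimum spanning tree.
2. For $j=J-1$ down to $0$:
   - (a) Let $N_j$ be a maximal set of vertices of $T_j$ with pairwise distances greater than $\ell_{j+2}$.
   - (b) Move the value of each edge $uv$ of class $j$ onto the walk $u,u',v',v$, where $u'$ and $v'$ are the points of $N_j$ nearest to $u$ and $v$. Make $u'v'$ active, and set $uu'$ and $v'v$ aside.
   - (c) Coarsen $T_j$ with $L=\ell_j$ and these active edges. Call the result $T_{j-4}$.
3. Buy a reserve of value $K$ on each of $T_{-4},\dots,T_{-1}$.
4. For $j=0$ to $J-1$:
   - (a) Round the marked active edges of class $j$ using Lemma 2.2.
   - (b) Round the active edges of each block using Lemma 2.3, trading the reserve on its shortcut for values on its walk.
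   - (c) Complete these values and the remaining reserve of $T_{j-4}$ to a reserve on $T_j$.
5. Round up the reserves and the edges of $x$ that have no class.
6. Replace the edges set aside by an integral vector, using Jain's algorithm.

FIG. 1. *The main algorithm. The details of line 4 are given in the proof of Theorem 2.5.*

---

### 2.2. Analysis.

We use two results of Jain [11] for weakly supermodular $f$.

**(J1)** Let $y$ be feasible, and call $S$ *tight* if $y(\delta(S))=f(S)$. On the support of $y$, the incidence vectors of the tight cuts are spanned by those of a laminar family of tight sets.

**(J2)** If $z$ is integral and $z+y$ is feasible, then there is an integral $z'$ such that $z+z'$ is feasible and $c(z')\le2c(y)$. Given a separation oracle, it can be found in polynomial time.

*Proof of Lemma 2.2.* Order the vertices of $P$ path by path. Orient each edge of $\Phi$ from its earlier end to its later end; cuts remain undirected. Split each $e\in\Phi$ into a fixed edge of value $\lfloor y_e\rfloor$ and a *proxy* of value $\xi_e=y_e-\lfloor y_e\rfloor$. A proxy is frozen once its value is 0 or 1.

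We maintain a feasible vector and a set $W$ containing the ends of all unfrozen proxies. Initially $W=V(P)$. We use two operations.

To *reoptimize*, we find an extreme point minimizing $\sum a_e\xi_e$ over the values of the unfrozen proxies. The constraints are $0\le\xi_e\le1$, feasibility of the whole vector, and that the net outflow of the proxies at each vertex of $W$ is unchanged. On these variables, the row of a cut $\delta(S)$ depends only on $S\cap W$. A laminar family has fewer than $2|W|$ distinct non-empty traces on $W$. By (J1), at most $2|W|+|W|=3|W|$ proxies remain unfrozen.

To *move* an end of a proxy from $u$ to $u'$, we reattach it at $u'$ and add a fixed edge $uu'$ of value 1. This preserves feasibility by Observation 2.1.

We reoptimize once, and then perform the following stage as long as $|W|\ge4p$. Pair up consecutive vertices of $W$ along each path, which gives at least $(|W|-p)/2$ pairs. At most $|W|/2$ vertices carry 12 or more ends of unfrozen proxies. Hence at least
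$$\frac{|W|-p}2-\frac{|W|}4\ge\frac{|W|}8$$
pairs contain a vertex with at most 11 such ends. In each of these pairs, move all such ends from that vertex to its partner, and delete the vertex from $W$. Then reoptimize.

There are at most $h=\lceil\log_{8/7}M\rceil$ stages. Within a stage, the pairs occupy edge-disjoint subpaths of $P$. Thus each edge of $P$ is passed by at most $11h$ moves in total. At the end, fewer than $12p$ proxies are unfrozen.

Set $y'_e=\lfloor y_e\rfloor+\xi_e$, which gives (i) and (iii). If the final proxy of $e$ crosses a cut, then so does $e$ or one of its moves. Therefore $y'$ together with two copies of every move is feasible, and so is $y'+22hP$.

Now let $p=1$, and fix an edge $g$ of $P$. Consider the net outflow of all proxies from the part of $P$ before $g$. Initially it equals the load of $g$ under the initial values $\xi$. It is unchanged by reoptimization, and it changes by at most 1 for each move that passes $g$. At the end, it differs from the load of $g$ under the final values $\xi$, placed on the original edges, by at most 1 for each such move. So the load changes by at most $22h$.

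Finally, round each of the at most 12 fractional values in a direction that does not increase $\sum a_ey'_e$. This changes each load by at most 12, and 12 further copies of $P$ restore feasibility. □

*Proof of Lemma 2.3.* Let $b$ be the restriction of $y$ to $\Phi$. Let $y^\circ$ be $y$ without $\Phi$ and without the edge $st$. For a vector $u$ on $\Phi$, write $\lambda_g(u)$ for its load on $g\in P$. Put $D=c(P)-c_{st}$. Let $a_e$ be $c_e$ minus the cost of the subpath spanned by $e$.

Choose a componentwise minimal $u$ with $0\le u\le b$ and
$$\lambda_g(u)\ge\min\{\lambda_g(b),q\}\qquad\text{for all }g\in P.$$
Every edge in the support of $u$ spans a position at which this inequality is tight. If the edge spans $g$, it therefore spans the nearest tight position at or before $g$, or the nearest one at or after $g$. Hence $\lambda_g(u)\le2q$ for all $g$.

The vector $u$, together with the values $2q-\lambda_g(u)$ on $P$, is a flow of value $2q$ from $s$ to $t$. Its cost is $2q\,c(P)+a(u)$, and this is at least $2q\,c_{st}$. Thus
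$$-a(u)\le2qD.\tag{1}$$

Split each edge of $\Phi$ into two copies with values $u_e$ and $b_e-u_e$. Apply Lemma 2.2 to the second copies, with $p=1$ and objective $a$. We obtain an integral $z$ with $a(z)\le a(b-u)$ such that
$$\hat y=y^\circ+z+u+\rho\cdot st+qP$$
is feasible.

Let $w_g=\lambda_g(b)-\lambda_g(z)$. Then $|w_g-\lambda_g(u)|\le q$, so $w_g\le3q$. If $\lambda_g(b)\ge q$, the same inequality gives $w_g\ge0$. Otherwise $u=b$ on all edges spanning $g$, so $z$ vanishes on them, and again $w_g\ge0$. We output
$$y^*=y^\circ+z+\sum_{g\in P}(w_g+\rho)\,g.$$
Its values on $P$ lie in $[K,\,8q+1]\subseteq[K,2K]$.

To check feasibility, consider a cut that contains $i$ edges of $P$.

- If $i=0$, then $y^*$ and $y$ both agree with $y^\circ$ on the cut.
- If $i=1$ and the edge is $g$, then both exceed $y^\circ$ on the cut by exactly $\lambda_g(b)+\rho$.
- If $i\ge2$, we compare $y^*$ with $\hat y$. The edge $st$ crosses the cut only if $i$ is odd, so it contributes at most $\rho i/3$. The vector $u+qP$ contributes at most $3qi$. Since $\rho\ge5q$, the sum is at most $\rho i$, and the edges of $P$ in $y^*$ supply at least this much.

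Finally, by (1),
$$c(y^*)-c(y)=a(z)-a(b)+\rho D\le-a(u)+\rho D\le2KD.\qquad\square$$

We next show that everything we must pay for in a coarsening is covered by the length it saves and by the long edges.

LEMMA 2.4. *The coarsening procedure returns a tree $T'$. Let $\Delta=c(T)-c(T')$, and let $\kappa$ be one more than the number of long edges of $T$. Then*

*(i) every vertex of $T$ is within $18L/\epsilon$ of a vertex of $T'$, and every new edge costs at most $16L/\epsilon$;*

*(ii) the twigs cost at most $\Delta$ in total, and there are $O(\kappa+\Delta/L)$ marked segments;*

*(iii) the total cost of the walks of the blocks exceeds that of their shortcuts by at most $2\Delta$.*

*Proof.* Let $\Delta_1$, $\Delta_2$ and $\Delta_3$ be the savings from discarding the twigs, from Step 4 and from Step 5.

Deleting the flanks leaves $2m+1$ components, and each chosen segment $\sigma$ is one of them. Consider the link $uv$ of $\sigma$. The vertex $u$ lies on $\sigma$. The vertex $v$ is an end of a segment, so it has not been deleted. It does not lie on $\sigma$, because only $\sigma$ and its neighbors meet $\sigma$. Hence each of the $m$ chosen components is linked to another component, and a maximal acyclic set of links has at least $m/2$ members.

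The flanks connect all the components, so Step 4 ends with a tree. It omits exactly one flank for each link added. A link costs at most $2L+2L+2L+8L=14L$, while a flank costs at least $15L$. Thus $\Delta_2\ge mL/2$.

Links end on marked segments, and all flanks are marked. After Step 4, each block is therefore still a path whose interior vertices have degree 2. So $T'$ is a tree, $\Delta_3\ge0$, and $\Delta=\Delta_1+\Delta_2+\Delta_3$. Every deleted skeleton vertex lies on a flank or a block. Such a path has cost at most $16L/\epsilon$, and its ends are kept. This proves (i). The excess in (iii) is at most $2\Delta_1+\Delta_3$.

It remains to count the marked segments. A childless vertex of the skeleton is the root, or is the lower end of a long edge, or has twigs of cost at least $L$ below it. Hence the skeleton has $O(\kappa+\Delta_1/L)$ leaves, and the same bound holds for the number of threads. Each thread has at most three segments that are not inner. There are at most $\Delta_1/L$ heavy segments, and at most $3m\le6\Delta_2/L$ touched inner segments. Each segment has at most two neighbors, so (ii) follows. □

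THEOREM 2.5. *For weakly supermodular $f$, the algorithm in Figure 1 produces a feasible solution to $(IP)$ of cost at most*
$$(1+14\epsilon)\,c(x)+O(\tau\log(1/\epsilon)).$$

*Proof.* Every operation below preserves feasibility, by Observation 2.1 and Lemmas 2.2 and 2.3. We bound the increase in cost line by line.

*The first pass.* We claim that every vertex of $V$ is within $\ell_{j+2}$ of a vertex of $T_j$. This is clear for the four spanning trees. It passes from $T_j$ to $T_{j-4}$ by Lemma 2.4(i), since $\ell_{j+2}+18\ell_{j-1}\le\ell_{j-2}$.

Thus in line 2(b), each of $uu'$ and $v'v$ costs at most $2\ell_{j+2}\le2\epsilon c_{uv}$. The active edge costs at most $(1+4\epsilon)c_{uv}\le2\ell_j$, as the coarsening procedure requires. In total, line 2 increases the cost by at most $8\epsilon\,c(x)$. The edges set aside in lines 2(b) and 2(c) carry cost at most $4\epsilon\,c(x)+2\epsilon\,c(x)$.

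Let $\Delta^j$ and $\kappa_j$ be the quantities of Lemma 2.4 for $T_j$. The savings telescope along four chains of trees, so $\sum_j\Delta^j\le4\tau$, and no tree costs more than $\tau$.

By Lemma 2.4(i), an edge created while coarsening $T_i$ with $i\ge j+4$ costs less than $\ell_j$. Hence all long edges of $T_j$ belong to the minimum spanning tree. For each edge $e$, the lengths $\ell_j<c_e$ sum to at most $2c_e$. Also $\sum_{j\ge0}\ell_j\le2\tau$. Therefore
$$\sum_{j=0}^{J-1}(\Delta^j+\ell_j\kappa_j)\le8\tau.\tag{2}$$

*The second pass.* Line 3 costs at most $4K\tau$. Consider iteration $j$ of line 4, which starts with a reserve on $T_{j-4}$. Write $L=\ell_j$, $\Delta=\Delta^j$ and $\kappa=\kappa_j$. We show that the iteration costs $O(K(\Delta+L\kappa))$.

In line 4(a), both ends of a marked edge are points of $N_j$ assigned to marked segments or to their neighbors. For each such segment, list its points of $N_j$ in the order of a traversal that uses the segment once and its twigs twice. Split the list greedily into paths of cost at most $L$.

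By Lemma 2.4(ii), this gives $p=O(\kappa+\Delta/L)$ vertex-disjoint paths. Each has at most $1+\epsilon^{-2}\le M$ vertices, because the points of $N_j$ are more than $\epsilon^2L$ apart. Apply Lemma 2.2 with $a=c$, buy $q$ copies of the paths, and round up the remaining fractional marked edges. The cost is at most $qpL+12p\cdot2L$.

In line 4(b), a block has at most $1/\epsilon$ segments, none of them heavy. Its walk therefore costs at most $18L/\epsilon$. Shortcut the walk to a path $P$ that has the same ends and visits the points of $N_j$ assigned to the block. This path has at most $3+18\epsilon^{-3}\le M$ vertices.

Apply Lemma 2.3 to $P$, the active edges of the block, and the reserve on its shortcut. Then move the value of each edge of $P$, which is at most $2K$, onto the corresponding part of the walk. Together, these two operations cost at most $2K$ times the difference between the costs of the walk and the shortcut. By Lemma 2.4(iii), the total over all blocks is at most $4K\Delta$. Every edge of every walk has now received a value of at least $K$.

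In line 4(c), the long edges and the surviving marked segments keep their reserve. We round up the reserve on the links and leave it in the solution. We buy $K$ copies of each omitted flank and of each twig of a marked segment. By Lemma 2.4(ii), all this costs $O(K(\Delta+L\kappa))$.

Every edge of $T_j$ now carries a value of at least $K$. We split off an integral amount from each, and leave it in the solution, so that the remainder lies in $[K,K+1]$. This is the reserve on $T_j$. By (2), the whole second pass costs $O(K\tau)$.

*The last two lines.* Line 5 costs at most $4\tau+n^2\ell_J\le5\tau$. After it, only the edges set aside can be fractional. By (J2), line 6 adds at most $6\epsilon\,c(x)$. □

*Proof of Theorem 1.1.* Theorem 2.5 with $1/\epsilon=\max\{20,\lceil c(x)/\tau\rceil\}$ gives the additive term $O(\tau\log(2+c(x)/\tau))$. Lemma 2.2, applied with $a=c$ to a Hamiltonian path of cost at most $2\tau$, gives the term $O(\tau\log n)$. Since $f_{\max}$ copies of a spanning tree are feasible, $Z_{LP}\le f_{\max}\tau$. The running time is discussed next. □

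### 2.3. Implementing the Algorithm.

There are $O(\log n)$ classes, and each has $O(n)$ blocks. Each use of Lemma 2.2 solves $O(\log n)$ linear programs. Given a separation oracle for $(LP)$, the ellipsoid method finds an optimal extreme point of each in polynomial time. Each solution multiplies the common denominator of the current values by a subdeterminant of a $0,\pm1$ matrix of polynomial order. Hence all numbers have polynomial length.

The vector $u$ in Lemma 2.3 is found by starting from $b$ and decreasing each coordinate in turn as far as possible. In Step 5 of the coarsening procedure, at most $n+1$ residues need to be tried. The running time is thus polynomial in the input size and $\log(1/\epsilon)$.

For a proper function, a vector is feasible if and only if it satisfies the constraints of the $n-1$ cuts of its Gomory–Hu tree [5]. An evaluation oracle for $f$ therefore suffices.

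## 3. Applications of the Algorithm.

**Proper functions.** For a proper function, the tree in Theorem 1.1 need only span the terminals. We first record a basic fact.

OBSERVATION 3.1. *Let $f$ be proper. If $f(A)=0$ and $B$ is disjoint from $A$, then $f(A\cup B)=f(B)$. Consequently, if $f(U)=0$, then the restriction of $f$ to the subsets of $U$ is proper.*

*Proof.* Clearly $f(A\cup B)\le f(B)$. Since $V-B$ is the disjoint union of $A$ and $V-(A\cup B)$, we also have $f(B)\le f(A\cup B)$. For $B\subseteq U$, it follows that $f(U-B)=f((V-U)\cup B)=f(B)$. □

When $f(U)=0$, let $Z(U)$ be the value of $(LP)$ for this restriction, on the complete graph with vertex set $U$. The next lemma is a form of the parsimonious property of Goemans and Bertsimas [6]. We include the proof for completeness.

LEMMA 3.2. *If $f$ is proper and $f(\{s\})=0$, then $Z(V-s)\le Z(V)$.*

*Proof.* Scale an optimal $x$ to an Eulerian multigraph. By a theorem of Lovász [16], the edges at $s$ can be paired so that shortcutting all pairs preserves the edge-connectivity between any two other vertices. Scaling back gives a vector $x'$ on $V-s$ with $c(x')\le c(x)$.

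Let $S\subseteq V-s$ have $f(S)=r>0$. Delete the edges of weight less than $r$ from a Gomory–Hu tree of $x$. The complement of any resulting component $C$ is a disjoint union of sets with cut value less than $r$, so $f(C)<r$.

Since $f(S)=f(S+s)=r$, neither $S$ nor $S+s$ is a union of components. Hence some component contains a vertex of $S$ and a vertex of $V-s-S$. These two vertices have connectivity at least $r$, and so $x'(\delta(S))\ge r$. □

We may therefore delete all non-terminals. A solution on the terminal set $A$ is feasible for the original problem, since $f(S)=f(S\cap A)$.

*Proof of Theorem 1.2(a).* After this deletion, an optimal $x$ has value at least $k$ on every cut. The cut relaxation of the spanning tree problem has ratio at most 2 [8], so $\tau\le2c(x)/k$. Apply Theorem 2.5 with $1/\epsilon=\max\{20,\lceil k\rceil\}$. □

**The generalized Steiner network problem.** Here each pair $i,j$ must be joined by $r_{ij}$ edge-disjoint paths, and $f(S)=\max_{i\in S,\,j\notin S}r_{ij}$. For arbitrary requirements, our additive error is the cost of $O(\log(2+r_{\max}))$ spanning trees on the terminals. Theorem 1.2(a) applies when the pairs with $r_{ij}\ge k$ connect all terminals. This includes the model $r_{ij}=\min\{r_i,r_j\}$ of [6] whenever all non-zero $r_i$ are at least $k$.

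**Augmenting an existing network.** Suppose that a multigraph $G_0$ is already in place and that $f$ is proper. The residual requirement $f(S)-|\delta_{G_0}(S)|$ is weakly supermodular, and it can be separated with the same oracle. Theorem 1.1 thus gives an augmentation whose cost exceeds the fractional optimum by $O(\tau\log\min\{n,\,2+f_{\max}\})$, for every $G_0$. Here the tree spans all of $V$.

**Limits on the guarantees.** With unit costs and $f=1$ on all cuts, we have $Z_{LP}=n/2$ and $Z_{IP}=\tau=n-1$. An additive term $\Omega(\tau)$ is therefore necessary.

On a unit triangle with odd uniform requirement $k$, we have $Z_{LP}=3k/2$, so $Z_{IP}/Z_{LP}\ge1+1/(3k)$. Together with the hardness result of [10], this shows that the error term in Theorem 1.2(a) is tight up to the factor $\log k$.

## 4. Extensions.

If $f$ vanishes on some cuts between terminals, a spanning tree can cost far more than the optimal network. We handle this case by splitting the instance into well-connected parts. The bound on distances in the proof adapts an argument that Svensson, Tarnawski and Végh [18] used for the asymmetric traveling salesman problem.

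LEMMA 4.1. *Let $f$ be proper with all non-zero values at least $k$, and let $0<t\le k/10$. In polynomial time we can find a partition of $V$ into sets $U_i$ with $f(U_i)=0$, and vectors $x^i$ on the edges inside $U_i$, such that*
$$x^i(\delta(A))\ge\max\{f(A),t\}\quad\text{for }\emptyset\ne A\subsetneq U_i,\qquad\sum_ic(x^i)\le(1+8t/k)Z_{LP}.$$

*Proof.* Let $W$ be the set of vertices not yet placed in a part. We maintain $f(W)=0$. Let $x$ be optimal for $Z(W)$, and write $d(A)=x(\delta(A))$. If all cuts have value at least $t$, output $W$ and $x$, and stop.

Otherwise, contract the edges of weight at least $t$ in a Gomory–Hu tree of $x$, and let $S$ be the vertex set of a leaf of the resulting tree. Then $d(S)<t$, and so $f(S)=0$. Every cut that splits $S$ has value at least $t$. Moreover, $\delta(S)$ is a minimum cut between some $s\in S$ and some $z\notin S$.

Move the value of each edge $uv$ with $u\in S$ and $v\notin S$ onto the walk $u,s,v$. Output $S$ and the resulting vector $x^S$ inside $S$, and continue with $W-S$. The vector $x^S$ has the required cut values, since $x^S(\delta(A))\ge d(A)$ for $A\subseteq S-s$.

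The rest of the modified vector is feasible for the instance in which $S$ is contracted to the non-terminal $s$. Let $R$ be the diameter of $S$. By Lemma 3.2,
$$c(x^S)+Z(W-S)\le Z(W)+2tR.\tag{3}$$

To bound $R$, take an optimal dual solution $y$, indexed by sets $Q\not\ni z$, that minimizes $\sum_Qy_Q|Q||W-Q|$. Its support contains only sets with $f(Q)>0$. The support is also laminar. Otherwise, shifting weight from two crossing sets to the pair supplied by weak supermodularity would preserve optimality and decrease this sum. By complementary slackness, each set in the support is tight, and $c_e=\sum_{Q:e\in\delta(Q)}y_Q$ whenever $x_e>0$.

Let $Q$ be a set in the support that splits $S$. We claim that $Q\cap S$ is tight and has cut value at least $k$. Since $Q\cup S$ separates $s$ from $z$, submodularity gives $d(Q\cap S)\le d(Q)$. Since $d(Q\cap S)\ge t>d(S)$, it also gives $d(Q\cup S)<d(Q)=f(Q)$. Hence $f(Q-S)=f(Q\cup S)<f(Q)$, and properness yields
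$$f(Q\cap S)\ge f(Q)=d(Q)\ge d(Q\cap S).$$
This proves the claim.

The set $Q\cap S$ is connected in the support of $x$. Indeed, suppose that it had two parts with no edges between them. One part would have requirement at least $d(Q\cap S)$, so the other would have cut value $0<t$, a contradiction. The set $S$ is connected as well, since $d(S)<2t$.

In a connected graph with a laminar family of connected sets, any two vertices are joined by a path that meets each member in a possibly empty subpath. To see this, contract the maximal proper members, take a simple path, and recurse inside each member visited. Apply this to $S$ and the sets $Q\cap S$. The resulting path crosses each $\delta(Q)$ at most twice.

Let $Y$ be the total dual value of the sets that split $S$. We have shown that $R\le2Y$. On the other hand, the edges inside $S$ cross each of these sets with total value at least $d(Q\cap S)-d(S)\ge k-t$. Thus $c(x^S)\ge(k-t)Y$. Substituting into (3) gives
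$$\Big(1-\frac{4t}{k-t}\Big)c(x^S)\le Z(W)-Z(W-S).$$
Summing over all parts bounds the total cost by $\frac{k-t}{k-5t}Z_{LP}\le(1+8t/k)Z_{LP}$. □

*Proof of Theorem 1.2(b).* Let $t=\lceil\sqrt{k\log k}\rceil$. We may assume that $20\le t\le k/10$, since otherwise $k$ is bounded and (J2) suffices.

Apply Lemma 4.1. A minimum spanning tree of $U_i$ costs at most $2c(x^i)/t$. So Theorem 2.5 with $\epsilon=1/t$ rounds $x^i$ at cost $(1+O(\log t/t))c(x^i)$. The union of these solutions is feasible, because $f(A)\le\max_if(A\cap U_i)$. Its cost is at most $(1+O(t/k+\log t/t))Z_{LP}$. □

For arbitrary proper functions, this gives a bound in terms of the underlying constrained forest problem.

COROLLARY 4.2. *Let $f$ be proper, let $0<\epsilon\le1/2$, and let $F$ be the optimal cost of the constrained forest problem for $\min\{f,1\}$. In polynomial time one can find a solution to $(IP)$ of cost at most $(1+\epsilon)Z_{LP}+O(\epsilon^{-2}\log(1/\epsilon))\,F$.*

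*Proof.* The function $f+k\min\{f,1\}$ is proper and dominates $f$. Its non-zero values exceed $k$, and its relaxation has value at most $Z_{LP}+kF$. Apply Theorem 1.2(b) with a suitable $k=\Theta(\epsilon^{-2}\log(1/\epsilon))$. □

## 5. Concluding Remarks.

By Corollary 4.2, the ratio $Z_{IP}/Z_{LP}$ for a proper function can stay bounded away from 1 only if the whole network costs at most a constant multiple of its underlying forest. Our constants are large. We do not improve on the factor 2 for small requirements, and our guarantees need parallel edges.

Three questions remain. First, is $Z_{IP}-Z_{LP}=O(\tau)$? Our logarithm arises only from the number of stages in Lemma 2.2, and removing it would make Theorem 1.2(a) tight. Second, for proper functions, can the spanning tree in Theorem 1.1 be replaced by an optimal constrained forest? Third, can the factor 2 be beaten for all instances with parallel edges, including those that mix requirements such as 1, 2 and 3?
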